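# Limits on the Global Convergence Rate of Averaged HVDC Models: From Converter Losses to Maximum Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast any controller can drive the averaged model of a multi-terminal HVDC system to its operating point. The DC voltages must stay positive and the duty cycles are unbounded. Rates are exponential and uniform over all initial states, up to an arbitrarily small residual error. There are four contributions. First, for weakly inductive lines, a limit valid for every controller is derived from a minimax ratio of dissipated power to stored energy. Second, this ratio is shown to be the exact optimal rate in the limit of vanishing line inductances. Third, it is related to maximum cuts of the network, and the optimal rate is proved NP-hard to approximate within a factor 1.01. Fourth, bounds are given for arbitrary inductances. They coincide when the lines have a common time constant, every station is underdamped and the converter losses are small. For the benchmark of Zonetti, Ortega and Benchaib, whose passive zero dynamics has rate about $0.04\ \mathrm{s}^{-1}$, the optimal rate of the model lies between $6914$ and $7875\ \mathrm{s}^{-1}$.

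**Keywords:** multi-terminal HVDC systems; performance limitations; zero dynamics; positive switched systems; maximum cut.

## 1. Introduction

The converters of a high-voltage direct-current (HVDC) system act by moving energy between inductors and capacitors. Building on [2], Zonetti, Ortega and Benchaib [1] used this structure to prove that a decentralized PI passivity-based controller (PI-PBC) is globally stabilizing. They also found that it is slow. For one converter, its zero dynamics decays at the rate

$$\lambda=\frac{\text{power lost in the converter}}{2\times\text{energy stored in the converter}}.\tag{1.1}$$

An outer loop made their simulations about a thousand times faster. This raises the question of how far the rate can be improved when the estimate has to hold globally.

The closest subsequent work is [3], which derives exponential estimates for PID-PBC and improves performance with a leaky integrator. For linear models, the performance of particular voltage controllers is studied in [4], and decentralized certificates for pole locations are given in [5]. These results concern given families of controllers. To the best of the author's knowledge, the optimum over all controllers has not been determined for the nonlinear network.

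It is shown here that a minimax version of (1.1) answers the question for weakly inductive lines. Let $\alpha^\star$ be the optimal rate, defined in Section 3 for positive voltages and unbounded duty cycles. The results are as follows.

- **(C1)** If $4\gamma\tau\le1$, then $\alpha^\star\le\Lambda+8\gamma^2\tau$. Here $\Lambda$ is the minimax ratio (4.1), $\tau$ is the largest line time constant, and neither $\Lambda$ nor the constant $\gamma$ depends on the line inductances. The bound covers centralized, nonlinear and time-varying control.
- **(C2)** Conversely, $\alpha^\star\ge\Lambda-8\gamma\sqrt{\gamma\tau}$. Unlike (1.1), $\Lambda$ does not vanish with the converter losses.
- **(C3)** For vertex-transitive networks, $\Lambda$ is the conductance of a maximum cut divided by the total capacitance, up to the converter loss rate. For general networks, approximating $\alpha^\star$ within a factor 1.01 is NP-hard.
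- **(C4)** Two-sided bounds hold for all inductances. If all lines have time constant $\tau$, all stations are underdamped and the converter loss rates are at most $1/\tau$, then $\alpha^\star=1/\tau$.

Several tools come from other settings. Faster decay through energy-preserving rotations is studied in [6], and fast rotations are eliminated from a control problem in [7]. Switching according to a convex combination of matrices follows [8]. The logarithmic functional of Section 4.2 extends the Donsker–Varadhan argument [9]; see also [10]. The term added to it here handles the line inductors, whose presence takes the system outside the class of Metzler systems treated in [11, 12]. For arbitrary matrix families, hardness of approximating optimal exponents is known [13], but that result does not apply to the matrices arising from circuits.

Section 2 presents the model and Section 3 defines achievable rates. Contributions (C1) and (C2) are proved in Section 4, (C3) in Section 5 and (C4) in Section 6. Section 7 concludes.

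**Notation.** The Euclidean norm is $|\cdot|$, the vector of ones is $\mathbb 1$, and $a^+=\max\{a,0\}$. Vector inequalities are entrywise. Stations are indexed by $k,h$ and lines by $e$, and $e\ni k$ means that line $e$ ends at station $k$. For a set $S$ of stations, $v_S$ is $v$ with the entries outside $S$ set to zero.

## 2. Modeling in Energy Coordinates

### 2.1 Assumptions

Consider $n$ converters joined by $RL$ lines with incidence matrix $M$. The model of [1] is

$$
\begin{aligned}
L_k\dot i_{d,k}&=-R_ki_{d,k}+L_k\omega_ki_{q,k}-v_ku_{d,k}+V_k,\\
L_k\dot i_{q,k}&=-L_k\omega_ki_{d,k}-R_ki_{q,k}-v_ku_{q,k},\\
C_k\dot v_k&=i_{d,k}u_{d,k}+i_{q,k}u_{q,k}-G_kv_k-(Mj)_k,\\
\mathsf L\,\dot j&=-\mathsf Rj+M^\top v.
\end{aligned}\tag{2.1}
$$

Here $j$ collects the line currents, $\mathsf L=\operatorname{diag}\{l_e\}$ and $\mathsf R=\operatorname{diag}\{r_e\}$. The state is $x=(i_d,i_q,v,j)$, and $\|x\|^2$ denotes twice its stored energy. The following is assumed throughout.

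- **(A1)** The parameters are positive constants, except that $G_k=0$ is allowed. Every station has at least one line.
- **(A2)** The duty cycles $u$ are piecewise continuous and otherwise unrestricted. The state must remain in $\mathcal X=\{v>0\}$. Such trajectories are called *admissible*.
- **(A3)** The target $x^\star\in\mathcal X$ is an equilibrium for a constant input $u^\star$, and every converter has nonzero losses there.

Put $Y=M\mathsf R^{-1}M^\top$, $d_k=Y_{kk}$, and

$$\tau=\max_e\frac{l_e}{r_e},\qquad \bar\lambda=\max_k\max\Big\{\frac{R_k}{L_k},\frac{G_k}{C_k}\Big\},\qquad \gamma=\bar\lambda+\max_k\frac{d_k}{C_k}.$$

The current leaving station $k$ through line $e$ is $J_{ke}=M_{ke}j_e$.

### 2.2 Amplitudes and directions

Define the amplitude and direction of station $k$ by

$$\rho_k=\sqrt{L_k(i_{d,k}^2+i_{q,k}^2)+C_kv_k^2},\qquad \sigma_k=(\eta_k,\nu_k,\theta_k)=\frac{(i_{d,k},i_{q,k},v_k)}{\rho_k}.$$

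The direction lies in the half-ellipsoid
$$\Sigma_k=\{L_k(\eta_k^2+\nu_k^2)+C_k\theta_k^2=1,\ \theta_k\ge0\}.$$
Hence $\theta\in\mathcal B:=\prod_k[0,\bar\theta_k]$, where $\bar\theta_k=C_k^{-1/2}$. With $\Theta=\operatorname{diag}\{\theta_k\}$, the power balance of each station gives

$$
\dot\rho_k=-\lambda_k(\theta_k)\rho_k-\theta_k(Mj)_k+V_k\eta_k,\qquad
\mathsf L\,\dot j=-\mathsf Rj+M^\top\Theta\rho,\tag{2.2}
$$

where
$$\lambda_k(\theta_k)=\frac{R_k}{L_k}(1-C_k\theta_k^2)+G_k\theta_k^2\in[0,\bar\lambda].$$

For given directions, (2.2) is linear in $z=(\rho,j)$. Write $\|z\|^2=|\rho|^2+j^\top\mathsf Lj$, which equals $\|x\|^2$. System (2.2) with $\eta=0$ is called *unforced*. It satisfies

$$\tfrac12\tfrac{d}{dt}\|z\|^2=-\sum_k\lambda_k(\theta_k)\rho_k^2-j^\top\mathsf Rj.\tag{2.3}$$

**Remark 2.1.** The passive output of [1] vanishes in $\mathcal X$ exactly when $\sigma=\sigma^\star$, and $\lambda_k^\star:=\lambda_k(\theta_k^\star)>0$ is the rate (1.1).

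Making each direction a static function of the local energy does not remove the dependence on the losses, as long as $\theta$ stays away from zero. Indeed, let $\theta_k=\vartheta_k(\rho_k)$, with $\vartheta_k$ continuous and valued in $[c\bar\theta_k,\bar\theta_k]$, $c>0$. Since $\mathbb 1^\top M=0$, the quantity $q=\sum_k\int_0^{\rho_k}ds/\vartheta_k(s)$ obeys $\dot q\ge-(\bar\lambda/c)q-\text{const}$, whatever the line resistances.

## 3. Achievable Rates

A rate $\alpha>0$ is *achievable* if, for every $\delta>0$, there is a constant $K$ such that from every $x(0)\in\mathcal X$ some admissible trajectory satisfies

$$\|x(t)-x^\star\|\le Ke^{-\alpha t}\|x(0)-x^\star\|+\delta\qquad(t\ge0).\tag{3.1}$$

The supremum of the achievable rates is $\alpha^\star$. Proposition 3.4 gives a condition under which $\delta=0$ is possible. First, three lemmata reduce the problem to (2.2).

**Lemma 3.1.** Let $\beta^2=\sum_kV_k^2/L_k$. Suppose that, for every $\kappa>0$, all admissible trajectories with $\rho(0)=\kappa\mathbb 1$ and $j(0)=0$ satisfy

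$$\|x(t)\|\ge\kappa e^{-st}-\beta t.\tag{3.2}$$

Then $\alpha^\star\le s$. Moreover, (3.2) holds if all unforced solutions from these initial values satisfy $\|z(t)\|\ge\kappa e^{-st}$.

*Proof.* Combine (3.1) and (3.2), divide by $\kappa$ and let $\kappa\to\infty$. This gives $e^{-st}\le K\sqrt n\,e^{-\alpha t}$ for all $t$, so $\alpha\le s$.

For the second claim, fix the directions of the trajectory and apply variation of constants to (2.2). By (2.3), the response to the sources has norm at most $\beta t$. ∎

A *motion* is a piecewise continuous function $\sigma(t)\in\prod_k\Sigma_k$ together with a solution of (2.2) on which $\rho>0$. It may have jumps in direction, and $\theta_k=0$ is allowed.

**Lemma 3.2.** Let $x(0)\in\mathcal X$, and consider a motion on $[0,T]$ starting at the corresponding $z(0)$. There are admissible trajectories on $[0,T]$ from $x(0)$, with final direction $\sigma^\star$, whose $z$-coordinates approximate the motion uniformly to any accuracy.

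*Proof.* The coordinates $(\eta_k,\nu_k)$ identify $\Sigma_k$ with a closed disc, whose interior is $\{\theta_k>0\}$. Thus $\sigma$ can be approximated in $L^1$ by smooth curves with $\theta>0$ and the prescribed endpoints. The corresponding solutions of the linear system (2.2) converge uniformly, so eventually they have $\rho>0$.

Set $(i_{d,k},i_{q,k},v_k)=\rho_k\sigma_k$. Since $v_k>0$, the first two equations of (2.1) define a continuous input $u$. Given these, the equation for $\rho_k$, multiplied by $\rho_k$, is $v_k$ times the third equation of (2.1). ∎

**Lemma 3.3.** Let $\alpha>0$. Suppose there are $K,K_0$ such that, from every $z(0)$ with $\rho(0)>0$, some motion satisfies

$$\|z(t)\|\le Ke^{-\alpha t}\|z(0)\|+K_0\qquad(t\ge0).\tag{3.3}$$

Then $\alpha$ is achievable.

*Proof.* Follow the motion until $t_1=\alpha^{-1}(\log\|z(0)\|)^+$, when $\|z\|\le K+K_0$. Next apply $\theta_k=0$ and $\eta_k=L_k^{-1/2}$ for one time unit. This brings $z$ into a fixed compact subset of $\{\rho>0\}$.

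Choose $0<a<\min_k\lambda_k^\star\rho_k^\star/\bar\lambda$, put $g(s)=\min\{1,s/a\}$, and apply
$$(\theta_k,\eta_k)=g(\rho_k)(\theta_k^\star,\eta_k^\star).$$
With $\tilde j=j-j^\star$, this gives

$$\dot\rho_k=-g(\rho_k)\big[f_k+\theta_k^\star(M\tilde j)_k\big],\qquad f_k=\frac{\lambda_k(\theta_k)\rho_k}{g(\rho_k)}-\lambda_k^\star\rho_k^\star.$$

By the choice of $a$, both $f_k$ and $g(\rho_k)\rho_k-\rho_k^\star$ have the sign of $\rho_k-\rho_k^\star$. The function

$$W=\sum_k\int_{\rho_k^\star}^{\rho_k}\Big(s-\frac{\rho_k^\star}{g(s)}\Big)ds+\tfrac12\tilde j^\top\mathsf L\tilde j$$

is positive definite about $z^\star$ and proper on $\{\rho>0\}$. Its derivative,
$$\dot W=-\sum_k\big(g(\rho_k)\rho_k-\rho_k^\star\big)f_k-\tilde j^\top\mathsf R\tilde j,$$
is negative definite. Hence $\|z-z^\star\|\le\delta/2$ at a time $t_1+T_0$, where $T_0$ is independent of $z(0)$.

It suffices to consider $\delta$ so small that the closed $\delta$-ball about $x^\star$ lies in $\mathcal X$. Lemma 3.2 provides an admissible trajectory that is in this ball at time $t_1+T_0$. From then on apply $u^\star$, under which $\|x-x^\star\|$ does not increase, by skew-symmetry of the interconnection in (2.1).

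Up to time $t_1+T_0$, the definition of $t_1$ gives $\|x(t)-x^\star\|\le K'e^{-\alpha t}(1+\|x(0)\|)$. This proves (3.1) for initial states outside the ball. Inside it, use $u^\star$ from the start. ∎

In particular $\alpha^\star>0$, as is seen by taking $\theta=\eta=0$.

**Proposition 3.4.** Suppose that, for every station with $i_{q,k}^\star=0$ and $i_{d,k}^\star\ne0$, the number
$$\frac{V_k-2R_ki_{d,k}^\star}{L_ki_{d,k}^\star}$$
is not an eigenvalue of the state Jacobian of (2.1) at $(x^\star,u^\star)$. Then every achievable $\alpha<1/\tau$ satisfies (3.1) with $\delta=0$.

*Proof.* Write the linearization as $N\dot{\tilde x}=F\tilde x+E\tilde u$, where the diagonal matrix $N$ contains the inductances and capacitances. An uncontrollable eigenvalue $\mu$ has a vector $p\ne0$ with $p^\top E=0$ and $p^\top F=\mu p^\top N$.

The first condition forces the block of station $k$ to be $s_k(i_{d,k}^\star,i_{q,k}^\star,v_k^\star)$ for a scalar $s_k$. If $s_k\ne0$, the second condition and the equilibrium equations give

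$$(L_k\mu+2R_k)i_{d,k}^\star=V_k,\qquad (L_k\mu+2R_k)i_{q,k}^\star=0,$$

which the hypothesis excludes. Hence all $s_k$ vanish, and $\mu=-r_e/l_e\le-1/\tau$ for some line $e$.

A linear feedback therefore gives rate $\alpha$ from some ball of radius $\delta_0$ about $x^\star$, without leaving $\mathcal X$. Outside that ball, use (3.1) with $\delta=\delta_0/2$ and $K\ge1$. Switch to the feedback when the two terms of (3.1) become equal. ∎

## 4. Main Result: Weakly Inductive Lines

### 4.1 The minimax rate

Define

$$A(\theta)=\operatorname{diag}\{\lambda_k(\theta_k)\}+\Theta Y\Theta,\qquad
\Lambda=\min_{\psi\ge0,\ |\psi|=1}\ \max_{\theta\in\mathcal B}\ \psi^\top A(\theta)\psi.\tag{4.1}$$

For resistive lines, $\psi^\top A(\theta)\psi$ is the total dissipated power divided by twice the stored energy. The minimum selects the worst distribution of energy among the stations. The maximum selects the best split of each station's energy between its capacitor and its inductors.

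Taking a coordinate vector for $\psi$ shows that $\Lambda\le\gamma$. Also $A(\theta)\preceq2\gamma I$, because $Y\preceq2\operatorname{diag}\{d_k\}$.

**Lemma 4.1.** There are $\theta^1,\dots,\theta^n\in\mathcal B$ and weights $t_p\ge0$ with sum one such that $\sum_pt_pA(\theta^p)\succeq\Lambda I$.

*Proof.* The off-diagonal entries of $A(\theta)$ are nonpositive. Hence, for $\psi\ge0$, the form $\psi^\top A(\theta)\psi$ is a convex function $\phi_\theta$ of the probability vector $\pi=(\psi_k^2)_k$.

For $\epsilon>0$, the compact convex sets $\{\phi_\theta\le\Lambda-\epsilon\}$ have empty intersection. The simplex has dimension $n-1$, so by Helly's theorem some $n$ of them have empty intersection. By the minimax theorem, a convex combination of the corresponding functions exceeds $\Lambda-\epsilon$ everywhere.

Letting $\epsilon\to0$ and using compactness proves the inequality on nonnegative vectors. It extends to all vectors, since replacing entries by their absolute values cannot increase the form. ∎

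### 4.2 A limit for every controller

**Lemma 4.2.** Let $4\gamma\tau\le1$. For every piecewise continuous $\theta(t)\in\mathcal B$, the unforced solution with $\rho(0)=\kappa\mathbb 1$, $\kappa>0$, and $j(0)=0$ satisfies

$$\|z(t)\|\ge\kappa\, e^{-(\Lambda+8\gamma^2\tau)t}.$$

*Proof.* It is first shown that, at all times,

$$\rho_k>0,\qquad r_eJ_{ke}<2\bar\theta_k\rho_k\quad(e\ni k).\tag{4.2}$$

These inequalities hold initially. Up to a first time of failure,

$$\dot\rho_k\ge-(\bar\lambda+2\bar\theta_k^2d_k)\rho_k\ge-2\gamma\rho_k,\tag{4.3}$$

so $\rho_k$ is still positive at that time. The voltage at the other end of $e$ is nonnegative, so $\zeta=r_eJ_{ke}-2\bar\theta_k\rho_k$ satisfies

$$\dot\zeta\le-\frac{r_e}{l_e}\zeta-\Big(\frac{r_e}{l_e}-4\gamma\Big)\bar\theta_k\rho_k\le-\frac{r_e}{l_e}\zeta.$$

Thus $\zeta$ is still negative, and no failure occurs. Consequently

$$\mu_k:=\rho_k^{-2}\sum_{e\ni k}l_e(J_{ke}^+)^2\le4\tau\bar\theta_k^2d_k\le4\gamma\tau.\tag{4.4}$$

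Let $\psi$ attain the minimum in (4.1), and define

$$\Phi=\sum_k\psi_k^2\big(\log\rho_k-\tfrac12\mu_k\big).$$

The second term subtracts the energy of each line at the station from which its current leaves. Put $a_k=\psi_k/\rho_k$ and $v=\Theta\rho$. Differentiation gives

$$\dot\Phi=-\sum_k\psi_k^2\lambda_k(\theta_k)+\sum_k\psi_k^2\mu_k\frac{\dot\rho_k}{\rho_k}+\sum_e\Gamma_e,$$

where, for a line carrying a current $J\ge0$ from $k$ to $h$,

$$
\begin{aligned}
\Gamma_e&=-a_k^2v_kJ+a_h^2v_hJ-a_k^2J(v_k-v_h-r_eJ)\\
&=r_e(a_kJ)^2-2(a_kJ)(a_kv_k-a_hv_h)+(a_k-a_h)^2v_hJ\\
&\ge-\frac{(a_kv_k-a_hv_h)^2}{r_e}=-\frac{(\psi_k\theta_k-\psi_h\theta_h)^2}{r_e}.
\end{aligned}
$$

The inequality uses $v_hJ\ge0$. Together with (4.3) and (4.4), this yields

$$\dot\Phi\ge-\psi^\top A(\theta)\psi-8\gamma^2\tau\ge-\Lambda-8\gamma^2\tau.$$

Finally, $\Phi(0)=\log\kappa$ and $\|z\|\ge\max_k\rho_k\ge e^{\Phi}$. ∎

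### 4.3 An outer loop that approaches the limit

Take $m\in\{1,n\}$ and put $\varepsilon=\sqrt{m\gamma\tau}$. Divide time into periods of length $T=\varepsilon/\gamma$, and each period into intervals $I_1,\dots,I_m$. Set $\eta=0$, and schedule a constant value $\theta^p$ on $I_p$ in one of two ways.

- *Centralized ($m=1$).* At the start of each period, choose $\theta^1$ to maximize $\rho^\top A(\theta)\rho$.
- *Periodic ($m=n$).* Use the values of Lemma 4.1, with $|I_p|=t_pT$.

In both cases, the amplitude vector $\rho^0$ at the start of the period satisfies

$$\sum_p|I_p|\,(\rho^0)^\top A(\theta^p)\rho^0\ge T\Lambda|\rho^0|^2.\tag{4.5}$$

One local rule overrides the schedule:

**(S)** Once $\rho_k\le1$, station $k$ uses $\theta_k=0$ permanently.

The amplitude of such a station remains in $(0,1]$. The construction therefore defines a motion for arbitrary initial line currents.

**Lemma 4.3.** If $\alpha:=\Lambda-8\gamma\varepsilon>0$, this motion satisfies (3.3).

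*Proof.* Since $\Lambda\le\gamma$, one has $\varepsilon<1/8$. Below, $c_1,c_2,c_3$ are constants independent of the state. Define

$$B(\theta)=\begin{bmatrix}\operatorname{diag}\{\sqrt{\lambda_k(\theta_k)}\}\\ \mathsf R^{-1/2}M^\top\Theta\end{bmatrix},\quad
w=\begin{bmatrix}\operatorname{diag}\{\sqrt{\lambda_k(\theta_k)}\}\rho\\ \mathsf R^{1/2}j\end{bmatrix},\quad
\mathcal T=\begin{bmatrix}0&0\\0&\mathsf L\mathsf R^{-1}\end{bmatrix}.$$

Then $B^\top B=A\preceq2\gamma I$, and

$$\dot\rho=-B^\top w,\qquad w+\tfrac{d}{dt}(\mathcal Tw)=B\rho,\qquad \tfrac{d}{dt}\|z\|^2=-2|w|^2.$$

*Dissipation over one period.* Take the period to be $[0,T]$ and let $D^2=\int_0^T|w|^2dt$. On $I_p$ put
$$b_p=B(\theta^p)\rho^0,\qquad \Delta(t)=b_p-B(\theta(t))\rho(t).$$
One has $|\rho(t)-\rho^0|\le\sqrt{2\gamma t}\,D$. Moreover, $B(\theta(t))$ differs from $B(\theta^p)$ only in columns $k$ with $\rho_k\le1$. Hence

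$$|\Delta(t)|\le2\gamma\sqrt t\,D+2\sqrt{2\gamma n},\qquad \|\Delta\|_{L^2}\le\sqrt2\,\varepsilon D+c_1.$$

On each $I_p$, let $\varphi$ solve $\varphi-\tau^2\ddot\varphi=1$ with zero boundary values. Then

$$\int_{I_p}(\varphi^2+\tau^2\dot\varphi^2)=\int_{I_p}\varphi=|I_p|-2\tau\tanh\frac{|I_p|}{2\tau}\ge|I_p|-2\tau.$$

Put $P^2=\sum_p|b_p|^2\int_{I_p}\varphi$. By (4.5) and $m\tau/T=\varepsilon$,
$$P^2\ge T(\Lambda-4\gamma\varepsilon)|\rho^0|^2.$$

On the other hand, substitute $b_p=w+\frac{d}{dt}(\mathcal Tw)+\Delta$ and integrate by parts:

$$P^2=\sum_p\int_{I_p}\Big[(\varphi b_p-\dot\varphi\,\mathcal Tb_p)^\top w+\varphi\, b_p^\top\Delta\Big]dt\le P\big(D+\|\Delta\|_{L^2}\big).$$

The last step is the Cauchy–Schwarz inequality, with $\int_{I_p}\varphi\dot\varphi=0$ and $|\mathcal Tb_p|\le\tau|b_p|$. Since $\sqrt2<3/2$, it follows that $P^2\le(1+\frac32\varepsilon)^2D^2+c_2$. Using $(1+\frac32\varepsilon)^{-2}\ge1-3\varepsilon$ and $\Lambda\le\gamma$,

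$$D^2\ge T(\Lambda-7\gamma\varepsilon)|\rho^0|^2-c_2.\tag{4.6}$$

*Energy left in the lines.* Young's inequality gives
$$\tfrac{d}{dt}(j^\top\mathsf Lj)\le-\tau^{-1}j^\top\mathsf Lj+2\gamma\|z\|^2.$$
Since $e^{-T/\tau}\le e^{-1/\varepsilon}\le\varepsilon^2$,

$$j(T)^\top\mathsf Lj(T)\le(e^{-T/\tau}+2\gamma\tau)\|z(0)\|^2\le3\varepsilon^2\|z(0)\|^2.\tag{4.7}$$

*Iteration.* Let $E_N=\|z(NT)\|^2$ and $c=2T(\Lambda-7\gamma\varepsilon)\in(0,1/4)$. For $N\ge1$, (4.6) and (4.7) give

$$E_{N+1}\le(1-c)E_N+3c\varepsilon^2E_{N-1}+2c_2.$$

The number $q=1-c+2\varepsilon^2=1-2\alpha T$ lies in $(3/4,1)$, so $1-c+3c\varepsilon^2/q\le q$. Since $E_1\le E_0$, induction gives $E_N\le q^{N-1}E_0+c_3$. Now (3.3) follows, because $q\le e^{-2\alpha T}$ and $\|z\|$ is nonincreasing. ∎

### 4.4 The optimal rate

Lemmata 3.1 and 4.2 give the upper bound below. Lemmata 3.3 and 4.3, with $m=1$, give the lower bound.

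**Proposition 4.4 (main result).** Under (A1)–(A3), if $4\gamma\tau\le1$, then

$$\boxed{\ \Lambda-8\gamma\sqrt{\gamma\tau}\ \le\ \alpha^\star\ \le\ \Lambda+8\gamma^2\tau.\ }$$

In particular, for every target $x^\star$, the optimal rate tends to $\Lambda$ as the line inductances tend to zero.

**Remark 4.5.** The periodic schedule approaches the same limit, with error $8\gamma\sqrt{n\gamma\tau}$. It is computed off-line from the network data. While it runs, each station generates its reference direction from a common clock and its own energy.

**Remark 4.6.** The result also describes the zero dynamics of the passive output under time-varying references, at any amplitude. Two solutions of (2.2) with the same $\sigma(t)$ differ by an unforced solution.

Restrict $\theta$ to a smaller closed box, and let $\Lambda'$ be (4.1) for that box. If $4\gamma\tau\le1$, the proof of Lemma 4.2 shows that no schedule has a rate above $\Lambda'+8\gamma^2\tau$. The periodic schedule without rule (S) has rate at least $\Lambda'-8\gamma\sqrt{n\gamma\tau}$. Indeed, in that case the proof of Lemma 4.3 does not use the sign of $\rho$, and $c_1=c_2=c_3=0$. The constant references of [1] correspond to a box with one point.

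## 5. Relation with Maximum Cuts

Let $\Lambda_0$ be (4.1) without the terms $\lambda_k$, so that $\Lambda_0\le\Lambda\le\Lambda_0+\bar\lambda$. The remaining form is convex in $\theta$, and is maximized at a vertex of $\mathcal B$. Hence

$$\Lambda_0=\min_{v\ge0,\ v\ne0}\ \max_{S}\ \frac{v_S^\top Yv_S}{\sum_kC_kv_k^2}.\tag{5.1}$$

Write $\operatorname{mc}=\max_S\mathbb 1_S^\top Y\mathbb 1_S$ for the largest total conductance of a cut.

**Proposition 5.1.** For every network,

$$\frac14\min_k\frac{d_k}{C_k}\le\Lambda_0\le\frac{\operatorname{mc}}{\sum_kC_k}.$$

The second inequality is an equality if the permutations preserving $Y$ and the capacitances act transitively on the stations.

*Proof.* For uniformly random $S$, the mean of $v_S^\top Yv_S$ is $\frac14v^\top Yv+\frac14\sum_kd_kv_k^2$. This gives the first inequality, and $v=\mathbb 1$ gives the second.

In the transitive case, the inner maximum is an invariant convex function of the vector $\pi$ in Lemma 4.1. Averaging over the symmetries shows that uniform $\pi$ minimizes it. This corresponds to constant $v$. ∎

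The connection with cuts also limits what can be computed. The following theorem of Håstad [14] is used. *Given a family of four-element sets and a fixed $\epsilon>0$, it is NP-hard to distinguish the case where some two-coloring splits every set from the case where every two-coloring splits at most a fraction $7/8+\epsilon$ of them.* A set is split if it contains both colors.

**Proposition 5.2.** Given rational data satisfying (A1)–(A3), it is NP-hard to compute a number in $[\alpha^\star/1.01,\ \alpha^\star]$.

*Proof.* Consider a family of $N$ sets and take $\epsilon=10^{-3}$. For each set $\{a,b,c,d\}$, introduce four new elements $w,w',p,p'$ and the quadruples

$$(a,b,w,p),\qquad(c,d,w',p'),\qquad(w,w,w',w').$$

Call a quadruple *balanced* if it has two positions of each color. All three can be balanced exactly when $w,w'$ can be given different colors with neither $(a,b,w)$ nor $(c,d,w')$ monochromatic. This is possible exactly when $\{a,b,c,d\}$ is split.

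Create a station for each element that occurs, and let $C_k$ be its number of occurrences in the quadruples. Within each quadruple, add a line of unit resistance for each pair of positions holding different stations. A quadruple with $t$ positions in $S$ contributes $t(4-t)$ to the cut. This is $4$ if it is balanced and at most $3$ otherwise. Also $\sum_kC_k=12N$ and $d_k\le3C_k$.

If all sets can be split, choose $S$ balancing every quadruple. Station $k$ then meets $2C_k$ lines of the cut, so

$$v_S^\top Yv_S+v_{S^c}^\top Yv_{S^c}\ge2\sum_kC_kv_k^2.$$

By (5.1), $\Lambda_0\ge1$.

In the other case, every coloring leaves at least $0.124N$ quadruples unbalanced. Proposition 5.1 gives $\Lambda_0\le1-0.124/12<0.9897$.

Complete the data with
$$L_k=\omega_k=1,\quad R_k=G_k=10^{-5},\quad V_k=3\cdot10^{-5},\quad l_e=10^{-12}.$$
The point $i_d^\star=i_q^\star=v^\star=\mathbb 1$, $j^\star=0$ balances the power at each station, and so satisfies (A3). Proposition 4.4 gives $|\alpha^\star-\Lambda_0|\le10^{-4}$. Thus $\alpha^\star\ge0.9999$ in the first case and $\alpha^\star\le0.9898$ in the second. The ratio exceeds $1.01$. ∎

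## 6. Lines of Arbitrary Inductance

### 6.1 General bounds

The proof of Lemma 4.2 rests on the fact that weakly inductive lines cannot empty a station in finite time from the initial state considered there. Larger inductances can, and this changes the answer.

Call station $k$ *oscillatory* if its lines share a time constant $\tau_k$ and
$$\Big(1-\frac{\tau_kG_k}{C_k}\Big)^2<\frac{4\tau_kd_k}{C_k}.$$
Let $\chi$ be the chromatic number of the graph induced by the other stations, with $\chi=1$ if there are none. For $0\le s<1/\tau$, define

$$F_k(s)=\frac1{C_k}\sum_{e\ni k}\frac1{r_e-l_es}-s.$$

Let $s_0$ be the smallest zero of any $F_k$ with $k$ not oscillatory. If there is no such zero, put $s_0=1/\tau$.

**Proposition 6.1.** Under (A1)–(A3),

$$\frac{s_0}{\chi}\le\alpha^\star\le\max\Big\{\bar\lambda,\ \max_e\frac{r_e}{l_e}\Big\}.$$

Moreover, $\alpha^\star\le s$ whenever $0<s<1/\tau$ and $F_k(s)+\bar\lambda\le0$ for some $k$.

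*Proof. Upper bounds.* The first follows from (2.3) and Lemma 3.1. For the second, consider along an admissible trajectory

$$\phi=\rho_k-\bar\theta_k\sum_{e\ni k}\frac{l_eJ_{ke}^+}{r_e-l_es}.$$

Almost everywhere,
$$\dot\rho_k\ge-\bar\lambda\rho_k-\bar\theta_k\sum_{e\ni k}J_{ke}^+-\beta,\qquad l_e\tfrac{d}{dt}J_{ke}^+\le-r_eJ_{ke}^++\bar\theta_k\rho_k.$$
Hence $\dot\phi\ge-s\phi-(F_k(s)+\bar\lambda)\rho_k-\beta\ge-s\phi-\beta$. Since $\|x\|\ge\phi$, (3.2) follows.

*Lower bound.* Use unforced motions with rule (S). Call station $k$ *on* if $\theta_k=\bar\theta_k$ and *off* if $\theta_k=0$. When $k$ is on and its neighbors are off, the vector $\xi=(v_k,(J_{ke})_{e\ni k})$ obeys

$$C_k\dot v_k=-G_kv_k-\sum_{e\ni k}J_{ke},\qquad l_e\dot J_{ke}=-r_eJ_{ke}+v_k.\tag{6.1}$$

If $k$ is oscillatory, the pair $(v_k,\sum_eJ_{ke})$ is an underdamped oscillator. Rule (S) is then triggered within half a period, from any initial state. Treat the oscillatory stations in this way, one at a time. This takes bounded time and does not increase $\|z\|$.

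For any other station, fix $0<s<s_0$. It is claimed that there is a constant $K$ such that

$$v_k>0\text{ on }[0,t]\quad\Longrightarrow\quad|\xi(t)|\le Ke^{-st}|\xi(0)|.\tag{6.2}$$

Since $s<1/\tau$, every eigenvector of (6.1) whose eigenvalue satisfies $\operatorname{Re}\mu\ge-s$ has nonzero voltage. Therefore
$$C_k\mu+G_k+\sum_{e\ni k}\frac1{r_e+l_e\mu}=0.$$
The left side is positive for real $\mu\ge-s$, so these eigenvalues are not real. Split $\xi=\xi'+\xi''$, where $\xi'$ belongs to their spectral subspace and $\xi''$ to the complementary one. Then $|\xi''(t)|\le K_1e^{-st}|\xi(0)|$.

If $\xi'\ne0$, its voltage $v'$ is not identically zero, by the eigenvector test for observability. As $t\to-\infty$, the leading term of $v'$ is $|t|^pe^{at}$ times a nonzero trigonometric sum of mean zero. Thus $v'$ takes negative values in the past. By compactness of the unit sphere and time invariance, there are $t_0,c>0$ with

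$$\min_{[t-t_0,\,t]}v'\le-c|\xi'(t)|$$

for all such solutions. For $t\ge t_0$, positivity of $v_k=v'+v''$ gives $c|\xi'(t)|\le\max_{[t-t_0,t]}|v''|$. This proves (6.2), since the case $t<t_0$ is absorbed in $K$.

Now turn on the $\chi$ color classes cyclically, each for a time $T$. During a phase the network splits into circuits (6.1), lines with both ends off, and stations that are off. A line with both ends off decays faster than $e^{-st}$; this also applies after (S) is triggered during a phase. The amplitude of a station that is off does not increase.

Let $Z$ be the value of $\|z\|$ at the start of a cycle. By (6.2), at the end of each phase all line currents are $O(e^{-sT}Z)$, and the amplitudes in the active class are at most $1+O(e^{-sT}Z)$. At the end of the cycle, therefore,
$$\|z\|\le K_2e^{-sT}Z+\sqrt n,$$
with $K_2$ independent of $T$. Taking $T$ large gives (3.3) for every $\alpha<s/\chi$. Lemma 3.3 completes the proof. ∎

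**Corollary 6.2.** Suppose all lines have time constant $\tau$, and $\bar\lambda\tau\le1$.

- If $4\tau d_k/C_k>1$ for every $k$, then $\alpha^\star=1/\tau$.
- If $4\tau d_k/C_k\le1-2\bar\lambda\tau$ for some $k$, then $\alpha^\star\le1/(2\tau)$.

*Proof.* In the first case all stations are oscillatory, and the bounds of Proposition 6.1 coincide. In the second, $F_k(1/(2\tau))+\bar\lambda\le0$. ∎

### 6.2 The three-terminal benchmark

The example of [1] is a path of three stations with $C_k=20\ \mu\mathrm F$, $G_k=0$ and $\bar\lambda=0.25\ \mathrm s^{-1}$. Its lines have $(r_e,l_e)=(26\ \Omega,\ 3.76\ \mathrm{mH})$ and $(20\ \Omega,\ 2.54\ \mathrm{mH})$.

The ratios $4l_e/(r_e^2C_k)$ are about $1.11$ and $1.27$, so both end stations are oscillatory and $\chi=1$. For the middle station, either line satisfies $C_ks(r_e-l_es)\le C_kr_e^2/(4l_e)<1$. Its function $F_k$ is therefore positive, and $s_0=1/\tau$. At every operating point considered in [1], Proposition 6.1 gives

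$$6914\ \mathrm s^{-1}\le\alpha^\star\le7875\ \mathrm s^{-1}.$$

The corresponding rate (1.1) reported there is about $0.04\ \mathrm s^{-1}$.

## 7. Conclusions and Future Perspectives

For the averaged HVDC model with positive voltages and unbounded duty cycles, small converter losses do not force slow global convergence. The lines set the limit. As their inductances vanish, the optimal rate tends to the minimax ratio (4.1). Under the underdamping conditions of Corollary 6.2, it equals the decay rate of a line current.

These are large-signal limits of the model. The upper bounds remain valid when actuator or current constraints are added, but they do not restrict rates that are only required near $x^\star$. The controls that approach them use large reactive currents and bring DC voltages close to zero, so they are not proposed for operation. No realization by a static feedback is claimed.

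Two questions remain open: the exact rate for intermediate inductances, and the optimal rate under a prescribed bound on the duty cycles.
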